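\documentclass{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\1}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A limit to the law of large numbers for ranked voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ voters rank $k$ candidates at random, with arbitrary
dependence between them. Suppose also that one candidate is correct, in the
sense that each rival is ranked above it by an expected fraction at most
$\theta$ of the voters. If $\theta<1/k$ and the voters have small enough
effects on the outcome, then plurality elects the correct candidate with high
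probability. We ask how far this threshold can be raised by a deterministic
rule that reads the whole of each ranking.

For large $k$ and $n\ge k$, we show that the answer is $k^{-1/3}$, up to a
factor $O((\log k)^{1/3})$. Beyond the threshold, every deterministic rule can
be made to elect a wrong candidate with probability one while all effects
vanish. For neutral rules we find the threshold exactly, for every $k\ge3$, in
the limit $n\to\infty$. It equals $2/5$ for three candidates and is asymptotic
to $1/\sqrt{2k}$.
\end{abstract}

\section{Introduction}

H\"aggstr\"om, Kalai and Mossel~\cite{HKM} proved that Condorcet's jury
theorem does not need independent voters. If each voter chooses the wrong one
of two candidates with probability bounded below $1/2$, and each has a small
effect on the outcome, then a weighted majority is very likely to be right.
Neeman~\cite{Neeman} extended this to weighted plurality with $k$ candidates,
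where the correct candidate is the most likely first choice. Condorcet's own
hypothesis, however, concerned pairwise comparisons: the correct candidate
loses to each rival with probability at most $\theta$. This makes it the most
likely first choice when $\theta<1/k$, so the law of large numbers for
plurality covers pairwise error rates up to $1/k$. For independent voters, the
use of complete rankings raises $1/k$ to $1/2$.

We show that for dependent voters with small effects, much less is possible.
When the voters' weights are small and $k$ is large, no deterministic rule
tolerates an error rate above $O(k^{-1/3})$. We construct a rule that reaches
this bound up to a factor $O((\log k)^{1/3})$. Any such rule must treat the
candidates unequally, and must sometimes elect a candidate whom all voters rank
below another one: neutral rules and Pareto efficient rules both stop at order
$k^{-1/2}$.

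The closest earlier work, besides~\cite{HKM,Neeman}, concerns the conflict
between Condorcet's principle and the merging of electorates, which goes back
to Young and Levenglick~\cite{YL}. For scoring rules our question is
essentially that of \emph{$q$-Condorcet consistency}, with $q=1-\theta$.
Baharad and Nitzan~\cite{BN} obtained the quota $1-1/k$ for Borda's rule, and
Courtin, Martin and Tchantcho~\cite{CMT} studied the quotas of general scoring
rules. The scoring rule calculation in Theorem~\ref{thm:neutral}~(a) belongs
to that line of work. Our impossibility results assume no additive structure
and no consistency under merging, and we know of no earlier bounds in this
generality.

\section{Definitions and results}

We write $[k]=\{0,\dots,k-1\}$ for the set of candidates and $\Rk$ for the set
of their strict rankings. A \emph{profile} is an element $x\in\Rk^n$, and
$c\succ_i a$ means that $x_i$ ranks $c$ above $a$. A \emph{rule} is any
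function $f:\Rk^n\to[k]$; in particular, rules are deterministic. Our main
theorem covers all rules, but we will compare it with what happens under two
standard axioms.

\begin{definition}
A rule $f$ is \emph{neutral} if $f(\sigma(x))=\sigma(f(x))$ for every profile
$x$ and every permutation $\sigma$ of the candidates. It is \emph{(Pareto)
efficient} if there is never a candidate whom every voter ranks above $f(x)$.
\end{definition}

\subsection{Weights and error rates}

Throughout, we fix weights $w_1,\dots,w_n\ge0$ with $\sum_i w_i=1$, and we set
$\eta=\max_i w_i$. The case to keep in mind is $w_i=\eta=1/n$. The
\emph{loss} of $a$ against $c$ in the profile $x$ is
\[
L_x(a,c)=\sum_{i:\,c\succ_i a}w_i .
\]
Thus $L_x(a,a)=0$, and $L_x(a,c)+L_x(c,a)=1$ if $a\ne c$. As in~\cite{Neeman},
our hypothesis on the voters is a weighted average.

\begin{definition}
Let $X$ be a random profile with distribution $P$. The \emph{error rate} of
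$P$ with respect to the candidate $a$ is
\[
\err_a(P)=\max_{c\ne a}\sum_i w_iP(c\succ_i a)=\max_{c\ne a}\E L_X(a,c).
\]
\end{definition}

\begin{example}\label{ex:tri}
For $1\le m<k$, the \emph{triangular rule of order $m$} is the following. A
candidate with $r$ others above it on ballot $i$ receives $w_is(r)$ points,
where
\[
s(r)=\sum_{j\ge r}\max\{m-j,0\}.
\]
The candidate with the most points wins, and ties are broken by the ranking of
voter~1. Order 1 is weighted plurality. Orders 2 and 3 have the scores
$(3,1,0,\dots)$ and $(6,3,1,0,\dots)$. These rules are neutral. They are also
efficient, since a candidate whom everyone ranks above $b$ has at least as many
points as $b$ and wins a tie with $b$.
\end{example}

\subsection{The effect of a voter}

The effect in~\cite{Neeman} is defined for ballots that name one candidate.
For rankings we use the following version.

\begin{definition}
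Let $X$ and $X'$ be independent profiles with distribution $P$. The
\emph{effect} $e_i(f,P)$ of voter $i$ is the total variation distance between
the distributions of $(X_i,f(X))$ and $(X_i,f(X'))$.
\end{definition}

For $k=2$ this is twice the absolute covariance of the vote and the outcome.
Our impossibility results do not depend on this choice of definition. Like the
converse statements in~\cite{HKM,Neeman}, they use distributions under which
the outcome is constant.

\begin{definition}
The \emph{tolerance} of a rule $f$ is
\[
\theta(f)=\min\{\err_a(P):\ a\ne b,\ P(f(X)=b)=1\},
\]
where the minimum is over the candidates $a,b$ and the distribution $P$.
\end{definition}

At the error rate $\theta(f)$, then, a wrong candidate can win with certainty
although no voter has any effect. At every smaller error rate there is a law of
large numbers. The proof combines the two arguments of~\cite{HKM,Neeman},
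duality and a correlation estimate.

\begin{proposition}\label{prop:lln}
Let $f$ be a rule.
\begin{enumerate}
\item[(a)] For all $a\ne b$ there is a probability vector $\lambda^{ab}$ on
$[k]$, with $\lambda^{ab}_a=0$, such that
\begin{equation}\label{eq:dual}
f(x)=b\quad\text{implies}\quad\sum_c\lambda^{ab}_cL_x(a,c)\ge\theta(f).
\end{equation}
\item[(b)] If $\delta>0$, $\err_a(P)\le\theta(f)-\delta$ and $e_i(f,P)\le\tau$
for all $i$, then $P(f(X)=a)\ge1-\tau/\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $f$ never elects $b$ then~\eqref{eq:dual} is vacuous. Otherwise, apply the
minimax theorem to the matrix $L_x(a,c)$, with rows $x\in f^{-1}(b)$ and
columns $c\ne a$. Every mixture of rows has an entry of at least $\theta(f)$.
Hence some mixture of columns has all its entries at least $\theta(f)$, which
is~(a).

For (b), let $\rho\in\Rk$ and $b\ne a$, and let $\phi(\rho,b)$ be the
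$\lambda^{ab}$-mass of the candidates that $\rho$ ranks above $a$. Set
$\phi(\rho,a)=0$. By~\eqref{eq:dual},
\begin{equation}\label{eq:joint}
\sum_iw_i\E\phi(X_i,f(X))\ge\theta(f)P(f(X)\ne a).
\end{equation}
By independence,
\[
\sum_iw_i\E\phi(X_i,f(X'))\le\err_a(P)P(f(X)\ne a).
\]
Since $0\le\phi\le1$, the left hand sides differ by at most
$\sum_iw_ie_i(f,P)\le\tau$. Therefore $\delta P(f(X)\ne a)\le\tau$.
\end{proof}

\begin{example}\label{ex:lottery}
The restriction to deterministic rules matters. The matrix $L_x(a,c)-L_x(c,a)$
is skew-symmetric, so the minimax theorem gives a probability vector $p=p(x)$
with
\begin{equation}\label{eq:ml}
\sum_cp_cL_x(a,c)\ge\sum_cp_cL_x(c,a)\quad\text{for all }a.
\end{equation}
This is a \emph{maximal lottery}~\cite{Fishburn,BBS}. If the winner $Y$ is
drawn from $p(X)$, then $\E L_X(a,Y)\ge\frac12P(Y\ne a)$. This
is~\eqref{eq:joint} with $Y$ in place of $f(X)$, with $1/2$ in place of
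$\theta(f)$, and with $\lambda^{ab}$ concentrated on $b$. So the conclusion of
Proposition~\ref{prop:lln}~(b) holds for $Y$ with tolerance $1/2$, for
every~$k$.
\end{example}

\subsection{The main result}

Our main theorem determines the exponent of the largest possible tolerance.

\begin{theorem}\label{thm:main}
There is an absolute constant $k_0$ such that the following holds for all
$k\ge k_0$, all $n$ and all weights.
\begin{enumerate}
\item[(a)] There is a rule $f$ with
$\theta(f)\ge\frac1{100}(k\log k)^{-1/3}$. It depends only on the losses
$L_x$, and if some candidate beats every other by a strict weighted majority,
then $f$ elects that candidate.
\item[(b)] For every rule $f$ there are candidates $a\ne b$ and a distribution
$P$ such that
\[
\sum_iw_iP(c\succ_i a)\le100k^{-1/3}+\eta\quad\text{for all }c\ne a,
\]
but $P(f(X)=b)=1$. That is, $\theta(f)\le100k^{-1/3}+\eta$.
\end{enumerate}
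\end{theorem}

The term $\eta$ cannot be dropped, because electing the first choice of the
heaviest voter has tolerance at least $\eta$. If the weights are equal and $f$
is invariant under a transitive group of permutations of the voters, then we
may average $P$ over that group. In this case the bound in (b) holds for
$P(c\succ_i a)$ for every individual voter $i$. We have not optimized the
constants, and we do not know the correct power of the logarithm.

Under either of our two axioms the exponent changes. Define
\[
\theta_k=\max_{1\le m<k}\frac{m}{k-1+\binom{m+1}2}.
\]
Then $\theta_3=2/5$, $\theta_4=1/3$, $\theta_5=3/10$, and
$1/\theta_k=\sqrt{2k}+O(1)$.

\begin{theorem}\label{thm:neutral}
Let $k\ge3$, and let $n$ and the weights be arbitrary.
\begin{enumerate}
\item[(a)] Some triangular rule has $\theta(f)\ge\theta_k$.
\item[(b)] Every neutral rule has $\theta(f)\le\theta_k+\eta$.
\item[(c)] If $k$ exceeds an absolute constant, then every efficient rule has
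$\theta(f)\le10k^{-1/2}+\eta$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:main} first. The idea for part (a) is this. When
every candidate is overwhelmingly beaten by some other one, we find a small set
of candidates against which everybody has a substantial total loss. Unlike
being beaten by somebody, this is a linear condition, so it survives the
averaging of profiles. We prepare $k$ small sets in advance, one for each
candidate, and use the name of the winner to record a set that works.

We start with sets of size two. For equal weights, the next statement is a
special case of a theorem of Charikar, Lassota, Ramakrishnan, Vetta and
Wang~\cite[Theorem~1]{CLRVW}. We include a short proof which, like theirs,
samples from an equilibrium lottery.

\begin{proposition}\label{prop:pair}
For every profile there are candidates $b,c$, possibly equal, such that for
every $a$ the voters who rank $a$ above both $b$ and $c$ have total weight at
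most $5/6$.
\end{proposition}

\begin{proof}
Choose a voter $I$ according to $w$, and three candidates according to the
lottery $p$ of~\eqref{eq:ml}, all independently. By symmetry, the first of
them, $D$, is strictly above both of the others on ballot $I$ with probability
at most $1/3$. So we can fix values $b,c$ of the other two with
$\Pr(D\succ_Ib,\ D\succ_Ic)\le1/3$. By~\eqref{eq:ml}, $\Pr(a\succ_ID)\le1/2$
for every $a$. If $a$ is above both $b$ and $c$, then either $a$ is above $D$,
or $D$ is above both $b$ and $c$. This has probability at most $1/2+1/3$.
\end{proof}

There are too many pairs to give each one the name of a candidate. We will
show, however, that a profile without a clear winner has many good pairs.

\begin{proof}[Proof of Theorem~\ref{thm:main} (a)]
Let $m=\lceil2(k\log k)^{1/3}\rceil$, where the logarithm is natural, and take
$k$ large enough that $m^2\le k$. We first find sets
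$S_0,\dots,S_{k-1}\subset[k]$, each of size at most $2m$, such that
\begin{equation}\label{eq:cover}
\text{for all $B,C\subset[k]$ of size $m$, some $S_z$ meets both $B$ and $C$.}
\end{equation}
Form each $S_z$ independently from $2m$ independent uniform samples of $[k]$.
The first $m$ samples meet $B$ with probability at least
$1-e^{-m^2/k}\ge m^2/(2k)$, and likewise the last $m$ meet $C$. Hence a given
pair $B,C$ violates~\eqref{eq:cover} with probability at most
$\exp(-m^4/(4k))\le k^{-2m}$. There are fewer than $k^{2m}$ pairs, so suitable
sets exist. Fix them.

Set $\gamma=1/(24m)$. We claim that for every profile $x$ there is a candidate
$z$ satisfying one of the following:
\begin{align}
L_x(a,z)&\ge\gamma&&\text{for all }a\ne z,\label{eq:one}\\
\sum_{c\in S_z}L_x(a,c)&\ge\tfrac1{12}&&\text{for all }a.\label{eq:two}
\end{align}

Suppose that no $z$ satisfies~\eqref{eq:one}. Then for each $z$ there is a
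candidate $\pi(z)\ne z$ such that the voters who rank $z$ above $\pi(z)$ have
weight less than $\gamma$. On any cycle of the map $\pi$, each voter ranks some
$z$ above $\pi(z)$. Hence every cycle of $\pi$ is longer than $1/\gamma>m$.
Take $b,c$ from Proposition~\ref{prop:pair}. The sets
\[
B=\{b,\pi(b),\dots,\pi^{m-1}(b)\},\qquad C=\{c,\pi(c),\dots,\pi^{m-1}(c)\}
\]
then have size $m$, so some $S_z$ contains an element $b'\in B$ and an element
$c'\in C$.

Now fix any candidate $a$. Outside a set of voters of weight at most
$(2m-1)\gamma<1/12$, we have
\[
b'\succeq_ib,\qquad c'\succeq_ic\qquad\text{and}\qquad\pi(a)\succ_ia.
\]
By Proposition~\ref{prop:pair} applied to $\pi(a)$, voters of weight at least
$1/6$ have $b\succeq_i\pi(a)$ or $c\succeq_i\pi(a)$. So voters of weight at
least $1/12$ have $b'\succ_ia$ or $c'\succ_ia$. This gives~\eqref{eq:two} and
proves the claim.

Define $f(x)$ as follows. If some candidate satisfies~\eqref{eq:one}, elect the
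smallest $z$ that maximizes $\min_{a\ne z}L_x(a,z)$. Otherwise, elect the
smallest $z$ that satisfies~\eqref{eq:two}. This rule depends only on $L_x$,
and it elects a candidate who wins every pairwise majority whenever there is
one. In both cases, $f(x)=z$ implies
\[
2mL_x(a,z)+\sum_{c\in S_z}L_x(a,c)\ge\frac1{12}\quad\text{for all }a\ne z.
\]
If $P(f(X)=z)=1$, then taking expectations gives $4m\err_a(P)\ge1/12$ for all
$a\ne z$. Thus $\theta(f)\ge1/(48m)$, which is at least
$\frac1{100}(k\log k)^{-1/3}$ for large~$k$.
\end{proof}

For the impossibility results we test~\eqref{eq:dual} on the classical cyclic
profiles. Let $T=(t_0,\dots,t_{m-1})$ be a sequence of $m\ge2$ distinct
candidates, indexed modulo $m$. Represent the voters by consecutive arcs of
lengths $w_i$ on the circle $\mathbb R/\mathbb Z$. In the \emph{cyclic profile}
$x=x^T$, a voter whose arc has its midpoint in $[r/m,(r+1)/m)$ ranks
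\[
t_r\succ t_{r+1}\succ\dots\succ t_{r+m-1}
\]
at the top, followed by the other candidates in any order. Such a voter puts
$t_{j+d}$ above $t_j$, for $1\le d<m$, exactly when
$r\in\{j+1,\dots,j+d\}$ modulo $m$. The arcs of all these voters lie within
distance $\eta/2$ of an arc of length $d/m$. Therefore
\begin{equation}\label{eq:cyc}
L_x(t_j,t_{j+d})\le\frac dm+\eta,\qquad
L_x(a,c)=0\ \text{ for }a\in T,\ c\notin T.
\end{equation}
Write $\lambda^{ab}(S)=\sum_{c\in S}\lambda^{ab}_c$.
Substituting~\eqref{eq:cyc} into~\eqref{eq:dual} gives the following.

\begin{proposition}\label{prop:cyc}
Let $b=f(x^T)$. If $b\in T$ and $a$ is its predecessor in $T$, then
\[
\theta(f)\le\frac1{|T|}+\eta+\lambda^{ab}(T\setminus\{b\}).
\]
If $b\notin T$, then $\theta(f)\le\lambda^{ab}(T)$ for every $a\in T$.
\end{proposition}

To find a suitable $T$ we use a standard fact about graphs.

\begin{proposition}\label{prop:graph}
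If $d\ge2$, a graph with $M\ge1$ vertices and at least $dM$ edges contains a
cycle of length greater than $d$.
\end{proposition}

\begin{proof}
Repeatedly delete a vertex of degree less than $d$. This removes fewer than
$dM$ edges, so it leaves a non-empty graph of minimum degree at least $d$. An
endpoint of a longest path in that graph has all its neighbors on the path, and
the farthest one closes the required cycle.
\end{proof}

The difficulty in Theorem~\ref{thm:main}~(b) is that the winner may lie outside
$T$, so one cycle must deal with all $k$ possible winners at once. We take a
random set of about $k^{1/3}$ candidates. It deals with all but a few winners,
and each of those can be dealt with by deleting six elements of the set.

\begin{proof}[Proof of Theorem~\ref{thm:main} (b)]
Let $M=\lfloor k^{1/3}/10\rfloor$ and $\mu=M^2/k\le k^{-1/3}$. Take the vectors
$\lambda^{ab}$ from Proposition~\ref{prop:lln}. For $a\ne b$ let
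\[
H^{ab}=\{c\ne b:\lambda^{ab}_c>1/M\},
\]
and let $H^{bb}=\emptyset$. Each $H^{ab}$ has fewer than $M$ elements and
contains neither $a$ nor $b$.

Let $y_1,\dots,y_M$ be independent and uniform on $[k]$. For each $b\in[k]$,
let $G_b$ be the directed graph on $\{1,\dots,M\}$ with an arc $i\to j$ when
$y_j\in H^{y_ib}$. It has no loops. For $j\ne i$, the arc $i\to j$ has
probability at most $M/k$ conditionally on all the samples other than $y_j$.
Call $b$ \emph{exceptional} if $G_b$ has at least $M/4$ paths $i\to j\to l$ on
three distinct vertices. Call an ordered pair $(i,j)$ of distinct indices
\emph{blocked} if $H^{y_iy_j}$ contains one of the samples. For large $k$, we
claim that the following hold together with positive probability:
\begin{enumerate}
\item[(i)] The $y_i$ are distinct.
\item[(ii)] For all $a\ne b$, the sum of those $\lambda^{ab}_{y_l}$ that are at
most $1/M$ is at most $7/M$.
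\item[(iii)] At most $M^2/100$ pairs are blocked.
\item[(iv)] For each $b$ there is a set $Z_b$ of at most six vertices such that
in $G_b-Z_b$, fewer than $M/8$ vertices have an outgoing arc.
\item[(v)] At most $M/120$ candidates are exceptional.
\end{enumerate}

Property (i) fails with probability at most $\mu$.

For (ii), fix $a\ne b$ and set
$\xi_l=M\lambda^{ab}_{y_l}\1{\lambda^{ab}_{y_l}\le1/M}$. These variables are
independent, lie in $[0,1]$, and satisfy $\sum_l\E\xi_l\le\mu$. Convexity gives
$\E\mu^{-\xi_l}\le1+\E\xi_l/\mu$. Hence $\E\mu^{-\sum_l\xi_l}\le e$, and
$\Pr(\sum_l\xi_l>7)\le e\mu^7$. So (ii) fails with probability at most
$ek^2\mu^7=O(k^{-1/3})$.

A pair $(i,j)$ can be blocked only by a sample $y_l$ with $l\ne i,j$, so it is
blocked with probability at most $\mu$. By Markov's inequality, (iii) fails
with probability at most $100\mu$.

If (iv) fails for $b$, then at least $M/8$ arcs of $G_b$ survive the deletion
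of any six or fewer vertices. Choosing arcs one at a time, we find at least
$(M/8)^4$ sequences of four vertex-disjoint arcs. The expected number of such
sequences is at most $M^8(M/k)^4=M^4\mu^4$. By Markov's inequality and a union
bound over $b$, (iv) fails with probability at most $k(8\mu)^4=O(k^{-1/3})$.

Finally, the expected number of paths on three distinct vertices in $G_b$ is at
most $M^3(M/k)^2=M\mu^2$. So the expected number of exceptional candidates is
at most
\[
4k\mu^2=\frac{4M^4}k\le\frac M{250},
\]
and (v) fails with probability less than $1/2$. This proves the claim.

Fix samples satisfying (i)--(v). Let $Z$ be the union of the sets $Z_b$ over
the exceptional $b$, so that $|Z|\le M/20$. Form a graph on $\{1,\dots,M\}$ by
joining distinct $i,j\notin Z$ when neither $(i,j)$ nor $(j,i)$ is blocked. For
large $k$, the number of edges is at least
\[
\binom M2-\frac{M^2}{20}-\frac{M^2}{100}\ge\frac{2M^2}5.
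\]
By Proposition~\ref{prop:graph}, there is a cycle $U$ with more than $2M/5$
vertices, and it avoids $Z$. Let $T=(y_i)_{i\in U}$, in the order of the cycle,
and let $b=f(x^T)$.

Suppose first that $b\in T$, and let $a$ be its predecessor. The corresponding
pair of indices is not blocked, so $H^{ab}$ is disjoint from $T$. By (ii),
$\lambda^{ab}(T\setminus\{b\})\le7/M$. Proposition~\ref{prop:cyc} gives
\begin{equation}\label{eq:final}
\theta(f)\le\frac5{2M}+\eta+\frac7M.
\end{equation}

Suppose next that $b\notin T$. We show that some $i\in U$ has no arc of $G_b$
leading into $U$. If not, there is a map $g:U\to U$ with $i\to g(i)$ for all
$i\in U$. If $b$ is exceptional, then $U$ avoids $Z_b$, and this
contradicts~(iv). If $b$ is not exceptional, then fewer than $M/4$ vertices
have $g(g(i))\ne i$, since each of them starts a path on three distinct
vertices. So more than $3M/20$ vertices lie on 2-cycles of $g$. These 2-cycles
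are disjoint, so deleting $Z_b$ destroys at most six of them. This leaves more
than $3M/20-12\ge M/8$ vertices with an outgoing arc when $k$ is large, again
contradicting~(iv).

For such an $i$, set $a=y_i$. Then $H^{ab}$ is disjoint from $T$, so
$\lambda^{ab}(T)\le7/M$ by (ii). By Proposition~\ref{prop:cyc}, the
bound~\eqref{eq:final} holds in this case too. Its right hand side is
$(95+o(1))k^{-1/3}+\eta$.
\end{proof}

\subsection{Neutral and efficient rules}

The rule of Theorem~\ref{thm:main}~(a) uses the name of the winner to carry
information about other candidates. Each of our two axioms limits this.
Neutrality lets us take the vectors $\lambda^{ab}$ to be symmetric, and
efficiency forces the winner of a cyclic profile to lie on the cycle.

\begin{proof}[Proof of Theorem~\ref{thm:neutral} (a)]
Let $f$ be the triangular rule of order $m$, and let $a\ne b$. Suppose that
ballot $i$ has $r_a$ candidates above $a$ and $r_b$ above $b$. Then
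\begin{equation}\label{eq:tri}
\binom{m+1}2\1{b\succ_ia}+r_a\ge m+s(r_b)-s(r_a).
\end{equation}
Indeed, if $a\succ_ib$ then $s(r_a)-s(r_b)\ge s(r_a)-s(r_a+1)\ge m-r_a$. If
$b\succ_ia$ then $s(r_b)\le s(0)=\binom{m+1}2$ and $s(r_a)\ge m-r_a$.

Multiply~\eqref{eq:tri} by $w_i$ and sum over $i$. If $f(x)=b$, then $b$ has at
least as many points as $a$, so
\[
\binom{m+1}2L_x(a,b)+\sum_{c\ne a}L_x(a,c)\ge m.
\]
When $P(f(X)=b)=1$, taking expectations gives
$\bigl(\binom{m+1}2+k-1\bigr)\err_a(P)\ge m$. Now choose the best $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neutral} (b)]
Since $f$ is neutral, a permutation $\sigma$ of the candidates carries a vector
satisfying~\eqref{eq:dual} for $(a,b)$ to one satisfying it for
$(\sigma(a),\sigma(b))$. The vectors satisfying~\eqref{eq:dual} for a given
pair form a convex set. Average $\lambda^{01}$ over the permutations that fix
$0$ and $1$, and carry the result to all other pairs. We obtain $u,v\ge0$ with
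$u+(k-2)v=1$ such that, whenever $f(x)=b\ne a$,
\begin{equation}\label{eq:uv}
\theta(f)\le uL_x(a,b)+v\sum_{c\ne a,b}L_x(a,c).
\end{equation}

Suppose first that $u<v$. Apply~\eqref{eq:uv} to a profile of identical
ballots, with $a$ the highest ranked candidate other than the winner. This
gives $\theta(f)\le u$. Apply it also to a cyclic profile with $|T|=2$, with
$a\in T$ different from the winner. This gives $\theta(f)\le v/2+\eta$. Hence
\[
(2k-3)(\theta(f)-\eta)\le u+(k-2)v=1,
\]
and we are done because $1/(2k-3)\le1/k\le\theta_k$.

Now suppose that $u\ge v$, and write the right hand side of~\eqref{eq:uv} as
$(u-v)L_x(a,b)+v\sum_{c\ne a}L_x(a,c)$. Take a cyclic profile with $|T|=r$,
where $2\le r\le k$. Let $a$ be the predecessor of the winner if the winner is
in $T$, and any element of $T$ otherwise. By~\eqref{eq:cyc}, and since
$(u-v)+(r-1)v\le1$,
\begin{equation}\label{eq:r}
\theta(f)-\eta\le\frac{u-v}r+v\,\frac{r-1}2.
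\end{equation}
Choose $m$ with $\binom m2\le k-1<\binom{m+1}2$; then $2\le m<k$. The quantity
$\frac{r-1}2-\frac{k-1}r$ is non-positive at $r=m$ and positive at $r=m+1$. So
there is a random variable $R\in\{m,m+1\}$ with
$\E\frac{R-1}2=(k-1)\E\frac1R$. Averaging~\eqref{eq:r} over $R$ gives
\[
\theta(f)-\eta\le\bigl(u-v+(k-1)v\bigr)\E\frac1R=\E\frac1R.
\]
For both values of $R$ we have $\binom{m+1}2\frac1R+\frac{R-1}2=m$. Taking
expectations,
\[
\E\frac1R=\frac m{\binom{m+1}2+k-1}\le\theta_k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neutral} (c)]
Let $S$ be a uniformly random set of $M=\lceil\sqrt k/2\rceil$ candidates. Call
an ordered pair of distinct $a,b\in S$ \emph{bad} if
$\lambda^{ab}(S\setminus\{b\})>8M/k$. Given that $a,b\in S$, this mass has
expectation at most $(M-2)/(k-2)\le M/k$, so the pair is bad with probability
at most $1/8$. Fix an $S$ with at most $M(M-1)/8$ bad pairs.

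Join $a,b\in S$ when neither $(a,b)$ nor $(b,a)$ is bad. This graph has at
least $3M(M-1)/8$ edges, so by Proposition~\ref{prop:graph} it contains a cycle
$T$ of length greater than $3(M-1)/8$. In $x^T$, every voter ranks all of $T$
above all other candidates, so efficiency gives $f(x^T)\in T$. By
Proposition~\ref{prop:cyc},
\[
\theta(f)-\eta\le\frac8{3(M-1)}+\frac{8M}k
=\Bigl(\frac{28}3+o(1)\Bigr)k^{-1/2},
\]
which is at most $10k^{-1/2}$ for large $k$.
\end{proof}

\end{document}
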